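\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amsfonts,bm}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\pmin}{p_0}
\newcommand{\pmax}{p_{\max}}

\newtheorem{lemma}{Lemma}
\newtheorem*{informaltheorem}{Theorem (informal)}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{observation}{Observation}
\newtheorem{condition}{Condition}
\newtheorem{definition}{Definition}

\begin{document}

\title{Pure Equilibria in Generic, Balanced Forecasting Competitions\\ Must Cover Every Outcome}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Frongillo, Hsu, Monroe, and Thilagar showed that position-optimization games have pure Nash equilibria once there are $2/\pmin$ players.
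In a Brier-score forecasting competition with a common belief, $\pmin$ is the probability of the least likely outcome.
We prove a nearly matching lower bound that holds instance by instance.
Suppose there are $m\ge2$ binary events, no two outcomes are equally likely, and flipping one event changes the probability of an outcome by a factor of at most $2-1/m$.
Then, for every number $n\ge2$ of forecasters, every pure equilibrium puts a forecaster on each of the $2^m$ outcomes, and none exists unless $n>1/\pmin-2^m$.
The constant $2-1/m$ cannot be increased.
Conversely, $(1+1/m)/\pmin$ forecasters suffice for every full-support belief, and we confirm a conjecture of Frongillo et al.
Distinct probabilities are also needed: for fair coins we give a four-forecaster profile whose stability for all $m$ is equivalent to Tomaszewski's inequality for random signed sums.
\end{abstract}

\section{Introduction}\label{sec:intro}

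Suppose $n$ forecasters share a belief $Q$ about $m$ binary events.
Each reports a point of $[0,1]^m$, an outcome $y\in\{0,1\}^m$ is drawn from $Q$, and the report nearest to $y$ takes the prize.
This is a central example of the \emph{position-optimization games} of \citet{frongillo2026}.
Let $\pmin$ be the probability of the least likely outcome.
They prove that a pure equilibrium exists when $n\ge2/\pmin$.
They also prove that when $n>1/\pmin$, every pure equilibrium is \emph{extreme} (all reports are vertices of the cube) and \emph{covers} the outcomes (every vertex is reported).

These requirements are severe, since $1/\pmin$ is at least $2^m$ and can be exponentially larger.
They also look wasteful, as they make the stability of the whole competition depend on its single rarest outcome.
The tightness examples of \citet{frongillo2026} are specially designed distributions with $n$ between $1/\pmin$ and $2/\pmin$, so they leave open whether ordinary distributions have equilibria with far fewer players.
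One might expect a smaller field to ignore the rare outcomes, or to settle inside the cube with each forecaster serving several.
Their paper closes by asking at what $n$ forecasters leave the vertices.

In this paper, we show that for a large class of beliefs, forecasters in a pure equilibrium never leave the vertices.
When there are too few of them to cover every outcome, pure equilibria cease to exist.
Call $Q$ \emph{generic} if no two outcomes have the same probability, and \emph{balanced} if adjacent vertices have probabilities within a factor $2-1/m$ of each other.
Balanced beliefs may be correlated.

\begin{informaltheorem}
Let $m,n\ge2$ and let $Q$ be generic and balanced.
Then every pure equilibrium is extreme and covers all $2^m$ outcomes, and none exists if
\[
n<\max\{2^m,\ 1/\pmin-2^m+1\}.
\]
For every full-support $Q$, a pure equilibrium exists if $n\ge(1+1/m)/\pmin$.
\end{informaltheorem}

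Thus on every generic, balanced instance, the bound $2/\pmin$ is within a factor of four of the smallest $n\ge2$ with a pure equilibrium.
When $m$ is large and $2^m\pmin$ is small, it can be improved by a factor of $2+o(1)$ and no more.

We show that neither hypothesis can be dropped from the covering statement, and that the constants $2-1/m$ and $1+1/m$ are both optimal.
The upper bound also yields the conjecture of \citet{frongillo2026} that $\pmin>3/(2n)$ guarantees a pure equilibrium in forecasting competitions.
Without balance we prove a weaker lower bound: a generic competition has no pure equilibrium for $2\le n\le1/(2\pmax)$, where $\pmax$ is the largest outcome probability.

The proofs examine the outcome that is won by the smallest margin.
Its runner-up can walk straight toward it and take it, and by the triangle inequality they give up at most one outcome on the way.
The main obstacle is that the runner-up may share a vertex with another forecaster, and so cannot move without losing that vertex.
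We use balance to show that such forecasters never come first or second at an uncovered outcome.

\subsection{Motivating examples}\label{subsec:examples}

We return to the following three settings in \S~\ref{sec:app}.

\begin{enumerate}
\item \emph{Independent events.}
Take $20$ independent events whose probabilities are a small generic perturbation of $0.6$.
The bound $2/\pmin$ asks for about $182$ million forecasters.
We find that there is no pure equilibrium with any number of forecasters from $2$ to $89$ million, and that there is one with any number from $96$ million up.

\item \emph{Fair coins.}
Let the events be independent fair coins, with four forecasters.
Two report $0$ on the first coin, two report $1$, and all report $1/2$ on the other coins.
This is an equilibrium for every $m\ge2$, and that fact is equivalent to Tomaszewski's conjecture, posed in 1986 and proved by \citet{keller2022}.
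After an arbitrarily small generic perturbation of the coins, the least $n\ge2$ with a pure equilibrium is exactly $2^m$.

\item \emph{Spatial voting.}
Candidates choose platforms to maximize vote share among finitely many weighted voters with Euclidean preferences.
Suppose no four voters are coplanar, and the weights are distinct and within a factor of two.
Then a pure equilibrium with at least two candidates needs more than one candidate per four voters.
\end{enumerate}

\subsection{Related work}\label{sec:related}

The closest work is \citet{frongillo2026}, which builds on the finite-location model of \citet{nunez2016}.
Their Lemma~3 shows that $2/\pmin$ is tight in the worst case over all position-optimization games.
Their Lemma~4 gives two-event competitions with no pure equilibrium and $n\pmin$ anywhere in $(1,3/2)$.
Our lower bound instead applies to almost every belief in an open set, and excludes all $n$ from $2$ up to the bound.
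For the upper bound we run their greedy algorithm from a different starting point, and our Proposition~\ref{prop:upper-tight} extends their Lemma~4 to all $m\ge2$.
The greedy rule is Jefferson's method of apportionment \citep{balinski1982}.

Generic nonexistence is a classical theme in spatial competition.
The symmetry conditions of \citet{plott1967} show how fragile equilibrium is with two candidates.
Our Lemma~\ref{lem:ties} is his pairing argument applied to the targets at which one agent ties, and the hyperplane tilting in Theorem~\ref{thm:general} is also standard in that literature.
With a continuum of consumers in the plane, \citet{eaton1975} conjectured nonexistence for three or more firms in a disc, and \citet{shaked1975} proved nonexistence for three.
\citet{osborne1993} proves generic nonexistence on a line, with a continuum of voters and candidates who care about winning and may stay out.
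With finitely many targets and many agents, a profile may have no ties at all.
Payoffs are then locally constant, so infinitesimal deviations give no information.
Our smallest-margin argument handles this case, and we are not aware of an earlier use of it.

In forecasting, \citet{lichtendahl2007} showed that competition pushes reports toward the extremes.
\citet{monroe2025} note that pure equilibria can fail to exist with two events and two differently informed forecasters.
The only outside theorem our proofs use is that of \citet{keller2022}, and only for the four-forecaster example.

\section{Setting}\label{sec:setting}

\subsection{Model}

We study Euclidean position-optimization games.
The target set $\Y\subset\reals^m$ is finite, the position set $\X\supseteq\Y$ is closed and convex, and $Q$ is a distribution on $\Y$ with full support.
Write $\pmin=\min_yQ(y)$ and $\pmax=\max_yQ(y)$.
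Each of $n\ge2$ agents picks a position $x_i\in\X$.
The mass of each target is divided equally among the agents nearest to it in Euclidean distance, and agent $i$'s utility $u_i$ is the total mass they receive.
By an \emph{equilibrium} we always mean a pure Nash equilibrium.

Let $k(y)$ be the number of agents positioned at $y$.
A target is \emph{occupied} if $k(y)\ge1$ and \emph{vacant} otherwise.
Following \citet{frongillo2026}, a profile is \emph{extreme} if every $x_i\in\Y$, and it \emph{covers} $\Y$ if no target is vacant.

\begin{definition}
Fix a profile.
For a target $y$, let $r(y)\le R(y)$ be the two smallest of the $n$ distances $\|x_i-y\|$, counted with multiplicity.
The \emph{margin} of $y$ is $R(y)-r(y)$.
If it is positive, any agent at distance $R(y)$ is a \emph{runner-up} at $y$.
The \emph{cell} of agent $i$ is $A_i=\{y\in\Y:\|x_i-y\|=r(y)\}$.
\end{definition}

\begin{definition}
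A target $v$ with $k(v)\ge2$ is a \emph{stack}.
We write $T_v$ for the common cell of the agents on $v$, with $v$ itself removed.
An agent who is not on a stack is \emph{mobile}.
\end{definition}

Our lower bounds assume the following.

\begin{condition}[Genericity]\label{cond:generic}
$Q(y)\ne Q(y')$ for all distinct $y,y'\in\Y$.
\end{condition}

\subsection{Motivating example models}

In spatial voting, $\Y$ is the set of voters' ideal points, $Q$ gives their weights, and $\X$ is the policy space.

In a \emph{forecasting competition}, $\Y=\{0,1\}^m$ and $\X=[0,1]^m$, so the nearest report is the one with the best Brier score.
Write $y\sim y'$ if two vertices are neighbors, i.e., differ in a single coordinate $t$.
In that case every $x\in[0,1]^m$, with $t$-th coordinate $x(t)$, satisfies
\begin{equation}\label{eq:flip}
\bigl|\,\|x-y\|^2-\|x-y'\|^2\,\bigr|=|1-2x(t)|\le1.
\end{equation}

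\begin{condition}[Balance]\label{cond:balance}
The game is a forecasting competition with $m\ge2$, and $Q(y)\le(2-\frac1m)\,Q(y')$ whenever $y\sim y'$.
\end{condition}

Equivalently, each event has probability between $\frac m{3m-1}$ and $\frac{2m-1}{3m-1}$ conditional on all the others.
This interval is $[\frac25,\frac35]$ for $m=2$ and grows to $(\frac13,\frac23)$ as $m\to\infty$.

For independent events with probabilities $\theta_1,\dots,\theta_m$ and $y\neq y'$, the difference $Q(y)-Q(y')$ is a nonzero polynomial in $\theta$.
Hence Condition~\ref{cond:generic} holds for almost every $\theta$.

\section{Pure Nash Equilibria in Euclidean Games}\label{sec:general}

Throughout this section we fix an equilibrium and let $u=\min_iu_i$.

\subsection{Initial observations}

Projecting a point onto $\X$ does not increase its distance to any target, which gives the first part of the following.
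The second part follows by expanding the square.

\begin{observation}\label{obs:move}
No agent can gain by deviating to any point of $\reals^m$, even outside $\X$.
Moreover, if $\langle\xi,y-x\rangle>0$, then $\|x+\epsilon\xi-y\|<\|x-y\|$ for all small $\epsilon>0$.
\end{observation}

We first record what follows from the deviations of an agent with the lowest utility.

\begin{lemma}\label{lem:entry}
We have $\frac1{2n-1}\le u\le\frac1n$, and every $x\in\reals^m$ satisfies
\begin{equation}\label{eq:entry}
Q(\{y:\|x-y\|<r(y)\})\le u.
\end{equation}
In particular, every cell is nonempty, every vacant target has mass at most $u$, and an equilibrium that covers $\Y$ is extreme.
\end{lemma}

\begin{proof}
Utilities sum to $1$, so $u\le1/n$.
Let $u_i=u$, and suppose $i$ moves to $x_j$.
A target of $A_j$ that was divided among $t$ agents is now divided among at most $t+1\le2t$, including $i$.
Hence $u\ge u_j/2$ for all $j\ne i$, and so $1\le(2n-1)u$.
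By moving to $x$, agent $i$ wins the set in~\eqref{eq:entry} outright, which proves that inequality.
For a vacant $y$, take $x=y$.
Finally, if $\Y$ is covered, an agent outside $\Y$ would have an empty cell.
\end{proof}

\begin{lemma}\label{lem:stack}
Every stack $v$ satisfies $2u\le Q(v)+Q(T_v)$.
If $v$ is a vertex of the convex hull of $\Y$, then $Q(T_v)\le u\le Q(v)$.
\end{lemma}

\begin{proof}
An agent on $v$ receives at most half of each target in their cell, which gives the first claim.
If $v$ is a vertex, some $\xi$ has $\langle\xi,y-v\rangle>0$ for all other targets $y$.
Applying~\eqref{eq:entry} at $v+\epsilon\xi$ gives $Q(T_v)\le u$, and the first claim then gives $Q(v)\ge u$.
\end{proof}

For generic $Q$, only agents on stacks can tie.

\begin{lemma}\label{lem:ties}
Assume Condition~\ref{cond:generic} and that no three targets are collinear.
If agent $i$ is mobile, then every target in $A_i$ has positive margin.
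\end{lemma}

\begin{proof}
Let $T$ be the set of targets in $A_i$ with margin zero.
Agent $i$ receives all of $A_i\setminus T$ and at most half of the mass of $T$.
Since $i$ is mobile, $x_i\notin T$.
Call $\xi$ \emph{admissible} if $\langle\xi,y-x_i\rangle\ne0$ for all $y\in T$, and let $T_\xi\subseteq T$ be the set on which this inner product is positive.
After a small step along $\xi$, agent $i$ keeps $A_i\setminus T$ and wins $T_\xi$ outright.
Thus $Q(T_\xi)\le Q(T)/2$.
The same holds for $-\xi$, so $Q(T_\xi)=Q(T)/2$ for every admissible $\xi$.

Suppose $y\in T$, and let $L$ be the line through $x_i$ and $y$.
Choose $\xi_0$ orthogonal to $y-x_i$ but not to $y'-x_i$ for any $y'\in T\setminus L$.
For small $\eta>0$, the two directions $\xi_0\pm\eta(y-x_i)$ are admissible.
They select the same targets off $L$, and on $L$ they select opposite sides of $x_i$.
So the parts of $T\cap L$ on the two sides of $x_i$ have the same positive mass.
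As $L$ contains at most two targets, there is exactly one on each side, contradicting Condition~\ref{cond:generic}.
\end{proof}

\subsection{A general lower bound}

Under the hypotheses of Lemma~\ref{lem:ties}, and provided some agent is mobile, let $\mu>0$ be the smallest margin of a target in the cell of a mobile agent.
Call such a target \emph{critical} if its margin equals $\mu$.
The next lemma describes the only thing that can stop a mobile runner-up from taking a critical target.

\begin{lemma}\label{lem:critical}
Assume Condition~\ref{cond:generic} and that no three targets are collinear.
Let $y$ be critical and let $j$ be a mobile runner-up at $y$.
Then $A_j$ contains a critical target $\bar y\ne y$ such that $x_j$ lies on the segment $[\bar y,y]$, and
\begin{enumerate}
\item[(a)] if $y$ is vacant, then $Q(\bar y)>Q(y)$;
\item[(b)] if $y$ is occupied, then $A_j=\{\bar y\}$.
\end{enumerate}
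\end{lemma}

\begin{proof}
Let $x'$ be the point of $[x_j,y]$ at distance $\mu$ from $x_j$, so that $\|x'-y\|=r(y)$.
For $w\in A_j$, the nearest agent other than $j$ is at distance $R(w)$, and
\[
\|x'-w\|\ \le\ \mu+\|x_j-w\|\ =\ \mu+r(w)\ \le\ R(w).
\]
Call $w$ \emph{tight} if both inequalities are equalities.
A tight $w$ is critical and has $x_j\in[w,x']$, and hence $x_j\in[w,y]$.
In particular it lies on the line through $x_j$ and $y$.
That line already contains the target $y\notin A_j$, so at most one target is tight.

If $y$ is vacant, then $x'\ne y$, and $j$ can move slightly past $x'$ toward $y$.
This wins $y$ outright and keeps every target of $A_j$ that is not tight.
Since the move is not profitable, there is a tight $\bar y$ with $Q(\bar y)\ge Q(y)$.
The inequality is strict by Condition~\ref{cond:generic}.

If $y$ is occupied, then $x'=y$ is the position of an agent other than $j$.
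So $\|x'-w\|\ge R(w)$ for all $w\in A_j$, and every target of the nonempty set $A_j$ is tight.
\end{proof}

\begin{theorem}\label{thm:general}
Assume Condition~\ref{cond:generic} and one of the following:
\begin{enumerate}
\item[(i)] every target is a vertex of the convex hull of $\Y$, as in a forecasting competition;
\item[(ii)] every set of at most four targets is affinely independent, and $\pmax\le2\pmin$.
\end{enumerate}
Then there is no pure equilibrium with $2\le n\le\frac1{2\pmax}$.
\end{theorem}

\begin{proof}
In both cases no three targets are collinear.
Suppose there is an equilibrium.
Lemma~\ref{lem:entry} gives $u>\pmax$.

We first show that there is no stack.
In case~(i) this follows from Lemma~\ref{lem:stack}.
In case~(ii), a stack $v$ has $Q(T_v)\ge2u-Q(v)>\pmax$, so $T_v$ contains distinct targets $y_1,y_2$.
Choose $\xi_0$ orthogonal to $y_1-v$ and $y_2-v$ but not to $y-v$ for any other $y\in T_v$.
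Choose its sign so that $\langle\xi_0,y-v\rangle>0$ on at least half the mass of those other targets.
Perturb $\xi_0$ slightly to a direction $\xi$ that also has positive inner product with $y_1-v$ and $y_2-v$.
Then~\eqref{eq:entry} at $v+\epsilon\xi$ gives
\[
2u\ \ge\ Q(T_v)+Q(y_1)+Q(y_2)\ >\ Q(T_v)+2\pmin\ \ge\ Q(T_v)+Q(v),
\]
contradicting Lemma~\ref{lem:stack}.

So all agents are mobile.
Apply Lemma~\ref{lem:critical} to the critical target of largest mass and any runner-up $j$ there.
Case~(a) contradicts maximality, and case~(b) gives $u\le u_j\le\pmax$.
\end{proof}

In~(ii), it is not enough that no three targets be collinear.
Take the corners of a regular pentagon with weights near $1$, and its center with weight near $3/2$.
Two agents at the center each receive weight about $13/4$, while a deviator can win at most three corners.

\section{Pure Nash Equilibria in Forecasting Competitions}\label{sec:forecasting}

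For independent events with probabilities bounded away from $1/2$, the bound $1/(2\pmax)$ is exponentially smaller than $1/\pmin$.
In between there may be stacks, and Lemma~\ref{lem:critical} says nothing about a runner-up on a stack.
We now close this gap for balanced beliefs.

\subsection{Pure equilibrium characterization}

We begin by showing that stacks play no part in the contest for vacant outcomes.

\begin{lemma}\label{lem:shield}
Assume Conditions~\ref{cond:generic} and~\ref{cond:balance}.
In any equilibrium, if $v$ is a stack and $y$ is vacant, then $\|v-y\|>R(y)$.
\end{lemma}

\begin{proof}
Write $\kappa=2-1/m$.

\emph{Step 1: for every stack $v$, the set $T_v$ is empty or consists of one neighbor of $v$.}
Let $w\in T_v$, and let $w'\sim w$ be one step closer to $v$ in Hamming distance.
By~\eqref{eq:flip},
\[
r(w')^2\ \ge\ r(w)^2-1\ =\ \|v-w\|^2-1\ =\ \|v-w'\|^2,
\]
so $w'\in T_v\cup\{v\}$.
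By iterating, if $w$ differs from $v$ in $h$ coordinates, then $T_v$ contains at least $h$ neighbors of $v$.
Two neighbors have total mass at least $2Q(v)/\kappa>Q(v)$, whereas $Q(T_v)\le Q(v)$ by Lemma~\ref{lem:stack}.
The claim follows.

\emph{Step 2: $T_v$ is empty.}
Suppose $T_v=\{z\}$, so that $r(z)=1$.
Lemma~\ref{lem:stack} gives $2u\le(\kappa+1)Q(z)$.
If $z$ had a vacant neighbor $z'$, then~\eqref{eq:entry} at a point of the open edge $(z,z')$ close to $z'$ would give
\[
u\ \ge\ Q(z)+Q(z')\ \ge\ \frac{\kappa+1}{\kappa}\,Q(z)\ \ge\ \frac{2u}{\kappa}\ >\ u.
\]
So all $m\ge2$ neighbors of $z$ are occupied, and their occupants tie at $z$.
By Lemma~\ref{lem:ties} each neighbor $w$ is a stack, and by Step~1 it has $T_w=\{z\}$.
Thus $z$ is divided among at least $2m$ agents.
Since $z$ is vacant and an agent on $w$ earns at least $u$,
\[
Q(z)\ \le\ u\ \le\ \frac{Q(w)}2+\frac{Q(z)}{2m}.
\]
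This says $Q(w)\ge\kappa Q(z)$, and balance forces equality.
All $m\ge2$ neighbors of $z$ then have the same mass, contradicting Condition~\ref{cond:generic}.

\emph{Step 3: conclusion.}
Lemma~\ref{lem:stack} now gives $Q(v)\ge2u$.
Every neighbor of $v$ has mass at least $2u/\kappa>u$, so it is occupied by Lemma~\ref{lem:entry}.
A vacant $y$ therefore differs from $v$ in at least two coordinates.
Hence at least two occupied neighbors of $v$ are strictly closer to $y$ than $v$ is.
\end{proof}

In particular, every vacant outcome lies in the cell of a mobile agent, has positive margin, and has only mobile runners-up.
To reach the same conclusion at occupied critical outcomes, we bound $\mu$.

\begin{lemma}\label{lem:small-margin}
Assume Conditions~\ref{cond:generic} and~\ref{cond:balance}.
If an equilibrium has a vacant outcome, then $\mu<1$.
\end{lemma}

\begin{proof}
Let $z$ be vacant, and let $j$ be the mobile agent with $z\in A_j$.
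The other cells are nonempty and disjoint from $A_j$, so some vertex lies outside $A_j$.
The only vertex of $A_j$ that can be occupied is $x_j$ itself.
For $m\ge2$, the cube graph stays connected when one vertex is deleted.
So there is a path from $z$ to a vertex outside $A_j$ that avoids $x_j$.
Consider the first edge of this path that leaves $A_j$.
It has a vacant endpoint, and no agent is nearest to both endpoints.

Name the endpoints $y,y'$ so that $r(y)\ge r(y')$.
Then $r(y)>0$, so $y$ is vacant and lies in the cell of a mobile agent.
An agent nearest to $y'$ is not nearest to $y$, so~\eqref{eq:flip} gives
\[
R(y)^2\ \le\ r(y')^2+1\ \le\ r(y)^2+1\ <\ (r(y)+1)^2.\qedhere
\]
\end{proof}

We can now prove our main result.

\begin{theorem}\label{thm:cover}
Assume Conditions~\ref{cond:generic} and~\ref{cond:balance}.
For every $n\ge2$, every pure equilibrium is extreme and covers $\{0,1\}^m$.
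\end{theorem}

\begin{proof}
By Lemma~\ref{lem:entry} it suffices to prove covering.
Suppose some outcome is vacant, so that $0<\mu<1$.
Every runner-up at a critical outcome is then mobile.
For a vacant outcome this is Lemma~\ref{lem:shield}.
For an occupied one, the runner-up is at distance $\mu\in(0,1)$ from a vertex, and so is not on any vertex.
Hence Lemma~\ref{lem:critical} applies to every runner-up at every critical outcome.

By Lemma~\ref{lem:critical}(a), the critical outcome of largest mass is occupied.
We claim it is the only occupied critical outcome.
Let $v$ be any occupied critical outcome, and let $i$ be a runner-up at $v$.
By Lemma~\ref{lem:critical}(b), $A_i=\{z\}$ for a critical $z$ with $x_i\in[z,v]$.
Since $x_i$ is not a vertex, $z$ is vacant.
Thus $Q(z)\le u\le u_i=Q(z)$, and so $Q(z)=u$.
By Condition~\ref{cond:generic}, this equation determines $z$, and with it the unique nearest agent $i$.
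It therefore determines $v$, as the other vertex on the line through $z$ and $x_i$.
This proves the claim, and shows $Q(v)>Q(z)$.

Let $j$ be the sole occupant of $v$.
By Lemma~\ref{lem:critical}(a), the cell of any runner-up at $z$ contains a critical outcome of mass greater than $Q(z)=u$.
That outcome is occupied by Lemma~\ref{lem:entry}, so it is $v$.
Hence $j$ is the only runner-up at $z$.
If $i$ moves to $v$, then $i$ shares both $v$ and $z$ with $j$ alone, and earns at least
\[
\frac{Q(v)+Q(z)}2\ >\ Q(z)\ =\ u_i.
\]
This contradicts equilibrium.
\end{proof}

The equilibria among extreme, covering profiles are easy to list.
With Theorem~\ref{thm:cover}, the next lemma describes all pure equilibria of a generic, balanced competition.

\begin{lemma}\label{lem:covering}
In any forecasting competition, an extreme profile that covers $\{0,1\}^m$ is an equilibrium if and only if
\begin{align}
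\frac{Q(y)}{k(y)}&\ \ge\ \frac{Q(y')}{k(y')+1}&&\text{for all }y\ne y',\label{eq:A}\\
Q(y)&\ \ge\ \frac{Q(y')}{k(y')+1}+\frac{Q(y)}{1+\sum_{w\sim y}k(w)}&&\text{whenever }k(y)=1\text{ and }y'\sim y.\label{eq:B}
\end{align}
\end{lemma}

\begin{proof}
An agent on $y$ earns $Q(y)/k(y)$.
At a point that is not a vertex, they can win only $y$, and only if $k(y)=1$, so such a move never gains.
At another vertex $y'$ they receive $Q(y')/(k(y')+1)$, and the only other outcome they might share is $y$.
They share it exactly when $k(y)=1$ and $y'\sim y$.
In that case it is divided among them and the $\sum_{w\sim y}k(w)$ agents already on its neighbors.
\end{proof}

\subsection{Existence thresholds}

Define
\[
N^-=1+\sum_{y}\left(\left\lceil\frac{Q(y)}{\pmin}\right\rceil-1\right),
\qquad
N^+=\sum_y\left\lfloor\Bigl(1+\frac1m\Bigr)\frac{Q(y)}{\pmin}\right\rfloor.
\]

\begin{theorem}\label{thm:threshold}
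Consider a forecasting competition with a full-support belief $Q$.
\begin{enumerate}
\item[(a)] Under Conditions~\ref{cond:generic} and~\ref{cond:balance}, there is no pure equilibrium with $2\le n<N^-$, and
\[
N^-\ \ge\ \max\Bigl\{2^m,\ \frac1{\pmin}-2^m+1\Bigr\}\ >\ \frac1{2\pmin}.
\]
\item[(b)] With no further assumption, a pure equilibrium exists for every $n\ge N^+$, and $N^+\le(1+\frac1m)\frac1{\pmin}$.
\end{enumerate}
\end{theorem}

\begin{proof}
For~(a), an equilibrium is extreme and covering by Theorem~\ref{thm:cover}.
An agent on the least likely outcome earns at most $\pmin$.
So~\eqref{eq:A} gives $k(y)\ge\lceil Q(y)/\pmin\rceil-1$ for every other $y$, and summing gives $n\ge N^-$.
Each of these $2^m-1$ terms is at least $1$ and at least $Q(y)/\pmin-1$, which yields the two lower bounds on $N^-$.
They add up to $1/\pmin+1$, so the larger exceeds $1/(2\pmin)$.

For~(b), let $\lambda=\frac m{m+1}\pmin$ and start from $k(y)=\lfloor Q(y)/\lambda\rfloor\ge1$.
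This places $N^+\le1/\lambda$ agents.
Add the rest one at a time, each on a vertex that attains $M=\max_yQ(y)/(k(y)+1)$.
Initially $M\le\lambda$ and $M\le Q(y)/k(y)$ for all $y$.
Both properties persist, because $M$ never increases and the vertex just chosen has $Q(y)/k(y)$ equal to the previous value of $M$.
So~\eqref{eq:A} holds.
The right side of~\eqref{eq:B} is at most $\lambda+Q(y)/(m+1)\le Q(y)$, so~\eqref{eq:B} holds too.
\end{proof}

We obtain the conjecture stated before Lemma~4 of \citet{frongillo2026}.

\begin{corollary}\label{cor:conjecture}
Every forecasting competition with $\pmin\ge\frac3{2n}$ has a pure equilibrium.
\end{corollary}

\begin{proof}
For $m\ge2$, apply Theorem~\ref{thm:threshold}(b).
For $m=1$, run the same construction with $\lambda=\pmin$, which starts with at most $1/\pmin\le n$ agents.
Then~\eqref{eq:A} holds as before, and the right side of~\eqref{eq:B} equals $1/n\le\pmin$.
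\end{proof}

\subsection{Tightness}\label{subsec:tight}

We now show that the constants and hypotheses above are needed.
The proofs are in Appendix~\ref{appendix}.
First, the constant in Theorem~\ref{thm:threshold}(b) is optimal for each $m\ge2$.

\begin{proposition}\label{prop:upper-tight}
Let $m\ge2$ and $1<c<1+\frac1m$.
For all large $n$, some forecasting competition on $m$ events with $\pmin=c/n$ has no pure equilibrium.
\end{proposition}

Second, forecasters can abandon the rarest outcome as soon as the odds reach $2-1/m$.

\begin{proposition}\label{prop:balance-tight}
Let $m\ge2$ and $\kappa\ge2-\frac1m$.
Suppose the events are independent, with odds $\theta_t/(1-\theta_t)\in[\kappa,\kappa+\frac1m]$ for all $t$.
Then for some $n$ with
\[
2m\ \le\ n\ \le\ \frac{2}{\kappa+1/m}\cdot\frac1{\pmin},
\]
there is a pure equilibrium that leaves the least likely outcome vacant.
\end{proposition}

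Generic odds just above $2-1/m$ show that Theorem~\ref{thm:cover} fails with any larger constant in Condition~\ref{cond:balance}.
Odds all equal to $2-1/m$ show that it fails without Condition~\ref{cond:generic}.

Third, without genericity the number of forecasters in an equilibrium need not grow with $m$ at all.
Let $Q$ be uniform.
For $0\le\ell<m$, let $\bm x^{(\ell)}$ be the profile of $n=2^{\ell+1}$ forecasters with two on each point of $\{0,1\}^\ell\times\{\frac12\}^{m-\ell}$.

\begin{theorem}\label{thm:fair}
Let $Q$ be uniform, and let $s$ be uniform on $\{-1,1\}^m$.
Then $\bm x^{(\ell)}$ is an equilibrium if and only if
\begin{equation}\label{eq:tail}
\Pr\bigl[\langle a,s\rangle>\sqrt\ell\,\bigr]\le2^{-\ell-1}\qquad\text{for every unit vector }a\in\reals^m.
\end{equation}
It is an equilibrium if $\ell\le1$ or $m-\ell\le3$.
It is not an equilibrium if $\ell\ge4$ and $m-\ell\ge4$.
\end{theorem}

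For $\ell=1$, symmetry turns~\eqref{eq:tail} into the statement that $\Pr[\,|\langle a,s\rangle|\le1\,]\ge\frac12$ for every unit vector $a$.
This is Tomaszewski's inequality, which holds for every $m$ by \citet[Theorem~1.2]{keller2022}.

\section{Applications}\label{sec:app}

We now specialize our results to the examples of \S~\ref{subsec:examples}.

\subsection{Independent events}

\begin{corollary}[Independent events]\label{cor:independent}
Let $0<\delta<\frac1{12}$ and $m\ge\frac1{3\delta}$.
For almost every choice of event probabilities with $\delta\le|\theta_t-\frac12|\le\frac16-\delta$ for all $t$, there is no pure equilibrium when
\[
2\le n\le\bigl(1-(1-2\delta)^m\bigr)/\pmin,
\]
and there is one when $n\ge(1+\frac1m)/\pmin$.
\end{corollary}

\begin{proof}
Neighboring outcomes have ratio at most $\frac{2-3\delta}{1+3\delta}\le2-\frac1m$, and $2^m\pmin\le(1-2\delta)^m$.
Apply Theorem~\ref{thm:threshold}.
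\end{proof}

For these beliefs, pure equilibria appear at a sharp threshold $n=(1+o(1))/\pmin$ as $m\to\infty$.
The range of probabilities cannot extend beyond $[\frac13,\frac23]$.
Indeed, for odds near a fixed $\kappa>2$, Proposition~\ref{prop:balance-tight} gives equilibria with $n<\frac2\kappa\cdot\frac1{\pmin}$.

\subsection{Fair and nearly fair coins}

\begin{corollary}[Nearly fair coins]\label{cor:near-fair}
Let $m\ge2$, and let $Q$ be generic with $\pmax<\frac{2m}{m+1}\pmin$.
A pure equilibrium with $n\ge2$ forecasters exists if and only if $n\ge2^m$.
\end{corollary}

\begin{proof}
Since $\frac{2m}{m+1}\le2-\frac1m$, the belief is balanced.
Moreover $N^-=N^+=2^m$.
\end{proof}

By contrast, Theorem~\ref{thm:fair} shows that $m\ge3$ exactly fair coins have pure equilibria with $2$, $4$, $2^{m-2}$, and $2^{m-1}$ forecasters.
In these equilibria nobody reports a vertex.

\subsection{Spatial voting}

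\begin{corollary}[Spatial voting]
Suppose there are $V\ge4$ voters with Euclidean preferences, no four of them coplanar, whose weights are distinct and within a factor of two.
Then there is no pure equilibrium with $2\le n\le V/4$ vote-share maximizing candidates.
\end{corollary}

\begin{proof}
We have $\pmax\le2\pmin\le2/V$, so Theorem~\ref{thm:general}(ii) applies.
\end{proof}

Here $2/\pmin\le4V$, so the existence bound of \citet{frongillo2026} has the right order for every such electorate.
They point out that their results do not cover elections with many more voters than candidates.
For these electorates, no pure existence theorem can.

\section{Discussion}\label{sec:discussion}

In generic, balanced forecasting competitions, the equilibria found for large $n$ are the only kind of pure equilibria there are.
The number of forecasters they require is set by the least likely outcome.
Our results concern exact pure equilibria under the Brier score, and place no limit on mixed or approximate equilibria.

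\paragraph{Unbalanced beliefs.}
For a generic belief that violates Condition~\ref{cond:balance}, our general bounds leave open the range from $1/(2\pmax)$ to $N^+$.
Proposition~\ref{prop:balance-tight} shows that covering can fail there.
If neighboring outcomes have ratio at most $\kappa$, must a generic competition with a pure equilibrium still have $n\ge c_\kappa/\pmin$ for some constant $c_\kappa>0$?

\paragraph{Exactly fair coins.}
We do not classify all equilibria for uniform $Q$.
In particular, Theorem~\ref{thm:fair} leaves the profiles with $8$ and $16$ forecasters undecided for large $m$.
They are equilibria for every $m$ exactly when all unit vectors $a$ satisfy $\Pr[\langle a,s\rangle>\sqrt2]\le\frac18$ and $\Pr[\langle a,s\rangle>\sqrt3]\le\frac1{16}$, respectively.
More broadly, is there a constant $C$ such that fair coins admit no pure equilibrium with $C\le n\le2^m/C$?

\appendix

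\section{Proofs omitted from \S~\ref{subsec:tight}}\label{appendix}

\subsection{Proof of Proposition~\ref{prop:upper-tight}}

\begin{proof}
Choose $b$ with $\frac{2cm}{m+1}<b<2$, and note that $b>c$.
Give the all-zeros outcome $\bm0$ mass $c/n$, give every outcome other than $\bm0$ and $\bm1$ mass $b/n$, and give $\bm1$ the rest.
For large $n$ we have $\pmin=c/n$ and $Q(\bm1)>b/2$.

Suppose there is an equilibrium.
Since $u\le1/n<\pmin$, it is covering and extreme by Lemma~\ref{lem:entry}.
If $k(y)\ge2$ for some $y\ne\bm1$, then~\eqref{eq:A} with $y'=\bm1$ gives $\frac b{2n}\ge\frac{Q(\bm1)}n$, which is false.
So $k(y)=1$ for all $y\ne\bm1$.
As $m\ge2$, this includes $\bm0$ and all its neighbors.
Now~\eqref{eq:B} at $y=\bm0$ reads $c\ge\frac b2+\frac c{m+1}$, contradicting the choice of $b$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:balance-tight}}

\begin{proof}
The least likely outcome is $\bm0$.
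Let $\lambda=\frac12(\kappa+\frac1m)\pmin$, so that $\lambda\ge\pmin$.
Put no agent on $\bm0$, two on each of its neighbors, and $\lfloor Q(y)/\lambda\rfloor$ on every other vertex $y$.
Since $\kappa\ge\frac32$, each such $y$ has $Q(y)\ge\kappa^2\pmin\ge2\lambda$.
Thus every vertex except $\bm0$ is a stack, and stays occupied after any deviation.

An agent on a neighbor $w$ of $\bm0$ earns $\frac{Q(w)}2+\frac{\pmin}{2m}\ge\lambda$.
Every other agent earns $Q(y)/\lfloor Q(y)/\lambda\rfloor\ge\lambda$.
Utilities sum to $1$, so $2m\le n\le1/\lambda$.

It remains to check that no deviation earns more than $\lambda$.
Moving to $\bm0$ or to a point that is not a vertex earns at most $\pmin$.
A neighbor $w$ of $\bm0$ has $Q(w)\le(\kappa+\frac1m)\pmin\le\frac32\kappa\pmin$, so moving there earns at most
\[
\frac{Q(w)}3+\frac{\pmin}{2m}\ \le\ \frac{\kappa\pmin}2+\frac{\pmin}{2m}\ =\ \lambda.
\]
Moving to any other vertex $y$ earns $Q(y)/(\lfloor Q(y)/\lambda\rfloor+1)<\lambda$.
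\end{proof}

\subsection{Proof of Theorem~\ref{thm:fair}}

\begin{proof}
Let $h=m-\ell\ge1$.
Each agent earns $2^{-\ell-1}$.
Every position used holds two agents, so a deviator's nearest rival is at distance $\sqrt h/2$ from every vertex.
Let $f(x)$ be the fraction of vertices at distance less than $\sqrt h/2$ from $x$, and $g(x)$ the fraction at distance exactly $\sqrt h/2$.
A deviation to $x$ earns between $f(x)$ and $f(x)+g(x)/2$.
Choose $\xi$ not orthogonal to $y-x$ for any vertex $y$ counted by $g(x)$.
For small $\epsilon>0$,
\[
f(x+\epsilon\xi)+f(x-\epsilon\xi)\ \ge\ 2f(x)+g(x).
\]
With Observation~\ref{obs:move}, this shows that the profile is an equilibrium if and only if $f\le2^{-\ell-1}$ on $\reals^m$.
Equivalently, every open ball of radius $\sqrt h/2$ must contain at most $2^{h-1}$ vertices.

\emph{The tail inequality.}
Write $s=2y-\bm1$ and $2x-\bm1=\tau a$, with $a$ a unit vector and $\tau\ge0$.
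Then $4\|x-y\|^2=m-2\tau\langle a,s\rangle+\tau^2$, so
\[
f(x)=\Pr\bigl[\,2\tau\langle a,s\rangle>\ell+\tau^2\,\bigr].
\]
Since $\ell+\tau^2\ge2\tau\sqrt\ell$, this is at most $\Pr[\langle a,s\rangle>\sqrt\ell\,]$.
Equality holds at $\tau=\sqrt\ell$ if $\ell\ge1$, and for small $\tau>0$ if $\ell=0$.
This proves the equivalence with~\eqref{eq:tail}.
That inequality holds for $\ell=0$ by symmetry, and for $\ell=1$ by the theorem of \citet{keller2022}.

\emph{The case $h\le3$.}
Two vertices in an open ball of radius $\sqrt h/2$ are at Hamming distance less than $h$.
For $h=1$ the ball therefore holds at most one vertex.
For $h=2$ it holds at most two, since the cube graph has no triangle.

Let $h=3$, and call the parity of a vertex the parity of its number of ones.
In the ball, distinct vertices of equal parity are at Hamming distance $2$, and vertices of opposite parity are neighbors.
Four points with pairwise squared distance $2$ have mean squared distance at least $\frac{6\cdot2}{16}=\frac34$ from any point.
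So the ball holds at most three vertices of each parity.
Five vertices in the ball would then include two with three common neighbors, which is impossible in the cube.
Hence the ball holds at most four.

\emph{The case $\ell,h\ge4$.}
Let $x$ have $8$ coordinates equal to $\frac18$, then $h-4$ equal to $\frac12$, and then $\ell-4$ equal to $0$.
Consider the vertices with at most one $1$ in the first block and none in the last.
Their squared distance from $x$ is at most $\frac78+\frac{h-4}4<\frac h4$.
There are $9\cdot2^{h-4}>2^{h-1}$ of them, so the profile is not an equilibrium.
\end{proof}

\end{document}
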